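# Lower bounds for the extreme deviation of anomalous edges in exchangeable random graphs

Claude

*Autonomous unpublished manuscript*

## Public summary

- Let two labels be permuted within the degree classes of a graph with degrees between 2 and $O(n^{1/3})$, the label proportions being bounded away from 0 and 1. Some permutation puts the number of anomalous edges at least $c\sum_i\sqrt{d_i}$ below its mean.
- This order is optimal for every such degree sequence, and the range $O(n^{1/3})$ cannot be enlarged.
- For evenly split classes and degrees $n^{o(1)}$, one may take $c=1/\pi-o(1)$, however many short cycles the graph has.

**Abstract:** Tian and Feng permuted two community labels among the vertices of equal degree in a fixed graph. They proved a central limit theorem for the number of anomalous (between-community) edges and proposed it as a test of detected communities. We study how far the minimum of this statistic must lie below its mean. Let the degrees lie between 2 and $\Delta$, and put $S=\sum_i\sqrt{d_i}$. If the label proportions in the degree classes are bounded away from 0 and 1 and $\Delta=O(n^{1/3})$, the gap is at least a constant times $S$ on every graph. This order is attained for every such degree sequence, and the bound fails if $\Delta/n^{1/3}$ may diverge. If the classes are split evenly and $\Delta=n^{o(1)}$, the gap is at least $(1/\pi-o(1))S$. The last result extends Lyons' bisection bound from regular graphs of large girth to irregular graphs of any girth.

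**Keywords:** community structure; exchangeability; minimum bisection; nonbacktracking walk; Gaussian comparison

**2020 Mathematics Subject Classification:** 05C35; 05C80; 60C05

## 1 Introduction

A division of a network into two communities is usually judged by the number of edges between them. Tian and Feng [1] call these edges anomalous. Their null model keeps the graph and permutes the labels within each degree class. They prove asymptotic normality when one community has bounded degrees, $\Delta^2=o(n)$, and certain averages converge. They then suggest accepting the output of a community detection algorithm when its count falls outside the resulting normal interval.

An algorithm, however, chooses its labels after seeing the graph, and it can find apparent communities even in random graphs [2]. We ask how wide the interval would have to be for even one graph with the given degrees to have no significant labeling. This is a minimum bisection problem with one constraint for each degree.

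Earlier work imposes a single balance constraint. Alon [3] showed that a $d$-regular graph with $d=O(n^{1/9})$ has a bisection with at most $(d/4-c\sqrt d)n$ edges. Räty, Sudakov and Tomon [4] extended this to $d=O(n^{2/3})$ and studied larger degrees; see also Ref. [5]. Agdur, Kamčev and Skerman [6] obtained related modularity bounds for irregular graphs. For arbitrary 3- and 4-regular graphs, the best published bounds that we know are $(1/6+o(1))n$ and $(2/5+o(1))n$, due to Monien and Preis [7].

More is known for locally tree-like graphs. Lyons [8] showed that $d$-regular graphs of large girth have bisections cutting a fraction at most $\pi^{-1}\arccos(2\sqrt{d-1}/d)+o(1)$ of the edges. For random regular graphs of large degree, the minimum is $(d/4-P_*\sqrt d/2+o(\sqrt d))n$, where $P_*\approx0.763$ [9].

Our first result, Theorem 1, needs neither large girth nor regularity. It applies to evenly split classes and degrees between 2 and $n^{o(1)}$, and on regular graphs it is at least as strong as Lyons' bound. For example, it replaces $2/5$ by $1/3$ for all 4-regular graphs. Theorem 2 allows larger degrees and any proportions bounded away from 0 and 1. Together with Theorems 3 and 4, it shows that the least possible gap has order $S$ when $\Delta=O(n^{1/3})$, and that this range is exact.

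Several ingredients are borrowed. Rounding local Gaussian fields comes from Refs. [8, 10], and the use of nonbacktracking walks on irregular graphs from Ref. [11]. The vectors in Theorem 2 are a weighted form of those in Refs. [4, 5, 12]. Strongly regular graphs also serve as obstructions in Ref. [4]. Finally, we recall Gaussian scores on edges, and the cubic constant $\beta_3$ below, from informal notes on layouts of cubic graphs for which we cannot give a reference. We claim no priority for that device or for the cubic case.

Section 2 defines the gap, Section 3 proves the lower bounds, and Section 4 gives the matching examples.

## 2 The deficit of anomalous edges

Let $G$ be a simple graph on $[n]$ with edge set $E$, adjacency matrix $A$ and degrees $d_i\le\Delta$. As in Ref. [1], all degrees are at least 2. Write $i\sim j$ for adjacency and set

$$S=\sum_{i\in[n]}\sqrt{d_i}.$$

The letter $C$ denotes absolute constants. The standard normal distribution function and density are $\Phi$ and $\varphi$.

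Partition $[n]$ into nonempty classes $V_1,\dots,V_r$ of sizes $n_1,\dots,n_r$, and fix integers $0\le m_a\le n_a$. A labeling $x\in\{-1,1\}^n$ is *admissible* if each $V_a$ has exactly $m_a$ negative vertices. The model of Ref. [1] uses the *degree partition*, whose classes are the sets of vertices of equal degree, so that $r\le\Delta$. Theorems 1 and 2 allow any partition.

Let $U(x)$ be the number of edges $ij$ with $x_i\ne x_j$. Let $U^{(n)}$ be its value at a uniformly random admissible labeling, and $U_{\min}$ its minimum over admissible labelings.

**Definition 1.** The *deficit* of $G$ is $\operatorname{def}(G)=\mathbb EU^{(n)}-U_{\min}$.

Put $p_i=m_a/n_a$ for $i\in V_a$. For $q\in[0,1]^n$, let

$$F(q)=\sum_{ij\in E}(q_i+q_j-2q_iq_j)=\sum_i d_iq_i-q^\top Aq .$$

For any random labeling, if $Z_i$ is the indicator that $i$ is negative, then

$$\mathbb EU=F(\mathbb EZ)-2\sum_{ij\in E}\operatorname{Cov}(Z_i,Z_j).\tag{1}$$

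Under the permutation model these covariances are nonpositive, so $\mathbb EU^{(n)}\ge F(p)$. The number $F(p)$ is the centering used in Ref. [1]. Our proofs bound $F(p)-U_{\min}$ from below, and therefore apply to either centering.

## 3 Lower bounds

### 3.1 Evenly split classes

For $d\ge2$, define

$$\rho_d=\frac1{\sqrt{d-1}}+\frac{d-2}{2(d-1)}.$$

This sequence decreases from $\rho_2=1$, and $0<\rho_d-\frac12\le\sqrt{2/d}$. We first attach a unit vector to every edge. Short cycles do no harm to the estimate, because merging the endpoints of different walks can only increase the inner products.

**Lemma 1.** For every integer $R\ge1$ there are unit vectors $v_e\in\mathbb R^n$, $e\in E$, with the following properties. If $e$ contains $i$, then $v_e$ is supported within distance $R$ of $i$. If distinct edges $e,f$ contain $i$, then

$$\langle v_e,v_f\rangle\ge\rho_{d_i,R},\qquad\text{where }\ \rho_{d,R}:=\rho_d-\frac{\rho_d-1/2}{R}.$$

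**Proof.** For each ordered pair $i\sim j$, define probability vectors on $[n]$ by

$$Q^0_{ij}=\delta_j,\qquad Q^{t+1}_{ij}=\frac1{d_j-1}\sum_{k\sim j,\ k\ne i}Q^t_{jk},$$

where $\delta_j$ is the point mass at $j$. Thus $Q^t_{ij}$ is the law of a nonbacktracking walk $t$ steps after it moves from $i$ to $j$. For $e=ij$, let

$$P_e=\frac1{2R}\sum_{t=0}^{R-1}(Q^t_{ij}+Q^t_{ji}),\qquad v_e(u)=\sqrt{P_e(u)}.$$

These are unit vectors with the stated supports.

Fix $i$ and write $d=d_i$. Expanding $Q^t_{ji}$ by one step gives, coordinatewise,

$$2R\,P_{ij}\ge\delta_i+\sum_{t=0}^{R-2}\Big(Q^t_{ij}+\frac1{d-1}\sum_{k\sim i,\ k\ne j}Q^t_{ik}\Big).\tag{2}$$

For probability vectors $\mu_s$ and numbers $a_s,b_s\ge0$, the Cauchy–Schwarz inequality gives

$$\sum_u\Big(\sum_sa_s\mu_s(u)\Big)^{1/2}\Big(\sum_sb_s\mu_s(u)\Big)^{1/2}\ge\sum_s\sqrt{a_sb_s}.$$

Apply this to (2) for two neighbors $j\ne j'$ of $i$. The term $\delta_i$ contributes 1. For each $t$, the terms $Q^t_{ij}$ and $Q^t_{ij'}$ contribute $(d-1)^{-1/2}$ each, and the other $d-2$ terms contribute $(d-1)^{-1}$ each. Hence

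$$\langle v_{ij},v_{ij'}\rangle\ge\frac{1+2(R-1)\rho_d}{2R}=\rho_{d,R}.\qquad\square$$

For $g\in\mathbb R^d$, put $N(g)=\frac12\big(d-|\sum_j\operatorname{sgn}g_j|\big)$. When no coordinate vanishes, this is the number of coordinates with the less frequent sign. Let $\beta(d,\rho)=\mathbb EN(g)$, where $g$ is a Gaussian vector with standard normal coordinates and all correlations equal to $\rho$. Set

$$\beta_d=\beta(d,\rho_d).$$

Two jointly normal standard variables with correlation $\rho$ have opposite signs with probability $\pi^{-1}\arccos\rho$. In particular,

$$\beta_2=0,\qquad \beta_3=\frac3{2\pi}\arccos\frac{1+2\sqrt2}{4}<0.1404 .$$

**Lemma 2.** Let $d\ge2$.

(i) If a Gaussian vector $g\in\mathbb R^d$ has standard normal coordinates and all correlations at least $\rho\ge0$, then $\mathbb EN(g)\le\beta(d,\rho)$.

(ii) $\beta(d,\rho_{d,R})\le\beta_d+C\sqrt{d/R}$.

(iii) $\displaystyle\beta_d\le\frac d4-\frac d\pi\arcsin\frac1{\sqrt d}\le\frac d4-\frac{\sqrt d}{\pi}$.

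**Proof.** (i) We use the Slepian–Kahane inequality [13]. Suppose that $f$ is smooth with bounded second derivatives, and $\partial_j\partial_kf\ge0$ for $j\ne k$. Then, among centered Gaussian vectors with fixed variances, $\mathbb Ef(g)$ does not decrease when the covariances increase entrywise. The function

$$f(g)=\Big(\varepsilon+\Big(\sum_j\tanh(g_j/\varepsilon)\Big)^2\Big)^{1/2}$$

qualifies, being a convex function of a sum of increasing functions. Let $\varepsilon\to0$ and use bounded convergence.

(ii) For $d=2$, the left side is $\pi^{-1}\arccos(1-\frac1{2R})\le C/\sqrt R$. Now let $d\ge3$. For $0<\rho<1$, put $a(\rho)=\sqrt{\rho/(1-\rho)}$. Write $g_j=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_j$ with independent standard normal variables $\xi_j$. Conditioning on $\xi_0$ gives

$$a(\rho)\beta(d,\rho)=\int_{\mathbb R}\psi(x)\,\varphi\big(x/a(\rho)\big)\,dx,$$

where $\psi(x)=\mathbb E\min(K,d-K)\ge0$ for $K\sim\operatorname{Bin}(d,\Phi(x))$. The integral increases with $\rho$. Since $\beta_d\le d/2$ and $\log a$ is Lipschitz on $[1/2,\rho_3]$,

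$$\beta(d,\rho_{d,R})-\beta_d\le\Big(\frac{a(\rho_d)}{a(\rho_{d,R})}-1\Big)\frac d2\le\frac{C\sqrt d}{R}.$$

(iii) Let all correlations equal $\rho_d$, and put $\bar g=\sum_jg_j$. Then $N(g)$ is at most the number of $j$ with $g_j\bar g<0$. If $\cos\theta$ is the correlation of $g_j$ and $\bar g$, with $0\le\theta\le\pi/2$, then

$$\cos^2\theta=\frac{1+(d-1)\rho_d}{d}=\frac12+\frac{\sqrt{d-1}}d .$$

Thus $\cos2\theta=\sin(2\arcsin d^{-1/2})$, so $\theta=\pi/4-\arcsin d^{-1/2}$. The claim follows from $\beta_d\le d\theta/\pi$ and $\arcsin t\ge t$. $\square$

**Assumption A.** Every class satisfies $|2m_a-n_a|\le1$.

**Theorem 1.** Under Assumption A, for every integer $R\ge1$,

$$U_{\min}\le\sum_{i\in[n]}\beta_{d_i}+\frac{CS}{\sqrt R}+\Delta^{R+1}\sqrt{rn}.\tag{3}$$

If in addition $\Delta$ and $r$ are $n^{o(1)}$, then

$$U_{\min}\le\sum_{i\in[n]}\beta_{d_i}+o(S)\qquad\text{and}\qquad\operatorname{def}(G)\ge\Big(\frac1\pi-o(1)\Big)S .$$

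**Proof.** We construct a labeling, correct its counts, and then choose $R$.

*Step 1.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. Give each edge the score $g_e=\langle v_e,\xi\rangle$, with $v_e$ from Lemma 1. Let $x_i$ be the majority sign of the scores at $i$, with ties broken by independent fair coins.

If $ij$ is anomalous, the sign of $g_{ij}$ differs from $x_i$ or from $x_j$. Therefore

$$U(x)\le\sum_iN\big((g_e)_{e\ni i}\big).$$

By Lemmas 1 and 2,

$$\mathbb EU(x)\le\sum_i\beta_{d_i}+CS/\sqrt R .$$

*Step 2.* By symmetry, each $x_i$ is uniform on $\{-1,1\}$. Labels at distance greater than $2R$ are independent, and a ball of radius $2R$ has at most $2\Delta^{2R}$ vertices. So the number $M_a$ of negative vertices in $V_a$ has mean $n_a/2$ and variance at most $n_a\Delta^{2R}/2$. Hence

$$\mathbb E|M_a-m_a|\le\Delta^R\sqrt{n_a/2}+\tfrac12\le\Delta^R\sqrt{n_a}.$$

Changing $|M_a-m_a|$ labels in each class makes $x$ admissible, and each change adds at most $\Delta$ anomalous edges. Since $\sum_a\sqrt{n_a}\le\sqrt{rn}$, this proves (3).

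*Step 3.* If $\Delta$ and $r$ are $n^{o(1)}$, let $R\to\infty$ so slowly that $\Delta^{R+1}\sqrt r\le n^{1/4}$. As $S\ge n$, both error terms in (3) are $o(S)$. Moreover, $|1-2p_i|\le1/n_a$ on $V_a$, so

$$F(p)=\frac{|E|}2-\frac12\sum_{ij\in E}(1-2p_i)(1-2p_j)\ge\sum_i\frac{d_i}4-\frac{r\Delta}4 .$$

Lemma 2(iii) now gives the bound on the deficit. $\square$

For $r=1$, Theorem 1 bounds the ordinary bisection width. On regular graphs, the first bound in Lemma 2(iii) is Lyons' value, and it gives $\beta_4\le1/3$. By Ref. [9], the constant $1/\pi\approx0.318$ cannot be replaced by any number above $P_*/2\approx0.382$.

### 3.2 Larger degrees and unequal communities

The correction in Step 2 is too costly when $\Delta$ is a large power of $n$. We instead center the labeling in each class and then round it.

**Lemma 3.** Suppose that $q\in[0,1]^n$ takes at most two values on each class and that $\sum_{i\in V_a}q_i=m_a$ for all $a$. Then $U_{\min}\le F(q)+2r\Delta$.

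**Proof.** Treat the classes independently. Split $V_a$ into sets $B,B'$ on which $q$ is constant, where $B'$ may be empty. Round $\sum_{i\in B}q_i$ at random to its floor or ceiling $k$, preserving the mean. Then $m_a-k$ is such a rounding of $\sum_{i\in B'}q_i$. Make a uniform $k$-subset of $B$ and a uniform $(m_a-k)$-subset of $B'$ negative, independently given $k$. The labeling is admissible, and $\mathbb EZ=q$.

For distinct $i,j\in B$, exchangeability gives

$$\operatorname{Cov}(Z_i,Z_j)\ge-\frac1{4(|B|-1)}\ge-\frac1{2|B|}.$$

There are at most $|B|\Delta/2$ edges in $B$, so their covariances sum to at least $-\Delta/4$. The same holds for $B'$. For $i\in B$ and $j\in B'$, the covariance is $-\operatorname{Var}(k)/(|B||B'|)$, so these edges contribute at least $-1/4$. By (1), $\mathbb EU\le F(q)+r(\Delta+\frac12)$. $\square$

**Assumption B.** For a fixed $\gamma\in(0,1/2]$, every class with $n_a\ge1/\gamma$ satisfies $\gamma\le m_a/n_a\le1-\gamma$.

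Smaller classes, such as a hub whose degree is unique, are unrestricted. Assumption A implies Assumption B with $\gamma=1/3$.

**Theorem 2.** Under Assumption B, there is $c=c(\gamma)\in(0,1)$ such that, for every $L\ge1$,

$$\operatorname{def}(G)\ge c\sum_{i\in[n]}\min(\sqrt{d_i},L)-3r\Delta L^2.\tag{4}$$

If $n\ge6r\Delta/c$, then

$$\operatorname{def}(G)\ge\frac c2\max\Big\{n,\ \min\Big(S,\frac{cS^2}{6r\Delta^2}\Big)\Big\}.\tag{5}$$

In particular, for the degree partition and $\Delta\le Kn^{1/3}$ with $K\ge1$, we have $\operatorname{def}(G)\ge c^2S/(12K^3)$ for all $n\ge n_0(\gamma,K)$.

**Proof.** *Step 1.* We build positively correlated labels. Put

$$w_i=\frac{\min(\sqrt{d_i},L)}{d_i},\qquad S_L=\sum_id_iw_i,\qquad T=I+\operatorname{diag}(w)A .$$

The squared length of row $i$ of $T$ is $1+d_iw_i^2\in[1,2]$. Let $b_i$ be this row normalized to length one, and let $\tau_{ij}=\langle b_i,b_j\rangle$. Then $0\le\tau_{ij}\le(TT^\top)_{ij}$ for all $i,j$. On an edge we have $\tau_{ij}\ge(w_i+w_j)/2$, so

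$$\sum_{ij\in E}\tau_{ij}\ge S_L/2.\tag{6}$$

Call a class large if $n_a\ge1/\gamma$. With $\xi$ standard Gaussian, define

$$y_i=I\{\langle b_i,\xi\rangle\le\Phi^{-1}(p_i)\}-p_i$$

on large classes, and $y_i=0$ elsewhere. Then $\mathbb Ey=0$. Let $\Gamma=\mathbb Eyy^\top$. For $i,j$ in large classes, Plackett's identity [14] states that

$$\Gamma_{ij}=\int_0^{\tau_{ij}}\varphi_t\big(\Phi^{-1}(p_i),\Phi^{-1}(p_j)\big)\,dt,$$

where $\varphi_t$ is the standard bivariate normal density with correlation $t$. The integrand is at most $(2\pi\sqrt{1-t^2})^{-1}$. For $t\le1/2$, it is bounded below by a positive function of $\gamma$. Thus, for some $\kappa=\kappa(\gamma)\in(0,1/4]$,

$$\kappa\tau_{ij}\le\Gamma_{ij}\le\tau_{ij}/4.$$

All other entries of $\Gamma$ vanish. At most $r\Delta/\gamma$ edges meet a class that is not large, so (6) gives

$$\mathbb Ey^\top Ay\ge\kappa S_L-2\kappa r\Delta/\gamma.\tag{7}$$

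*Step 2.* We bound the cost of centering. Let $\Pi$ be the matrix that replaces each coordinate by its class average, and put $u=y-\Pi y$. The matrices $A$, $\Pi$ and $\Gamma$ have nonnegative entries, so $\mathbb E(\Pi y)^\top A\Pi y\ge0$.

Let $\mathbf d$ be the degree vector and $\mathbf 1_a$ the indicator vector of $V_a$. Since $A\mathbf 1_a\le\mathbf d$,

$$\mathbb E(\Pi y)^\top Ay=\sum_a\frac{\mathbf 1_a^\top\Gamma A\mathbf 1_a}{n_a}\le r\|\Gamma\mathbf d\|_\infty\le\frac r4\|TT^\top\mathbf d\|_\infty .$$

Now $(T^\top\mathbf d)_j=d_j+\sum_{i\sim j}w_id_i\le(1+L)\Delta$, and each row of $T$ sums to at most $1+L$. The last display is therefore at most $r\Delta(1+L)^2/4\le r\Delta L^2$. With (7), we obtain

$$\mathbb Eu^\top Au\ge\kappa S_L-2\kappa r\Delta/\gamma-2r\Delta L^2.$$

*Step 3.* On each class, $u$ has sum zero and takes at most two values, both in $[-1,1]$. It vanishes outside the large classes. Hence $q=p+\gamma u$ always satisfies the hypotheses of Lemma 3. Since $\mathbb Eu=0$,

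$$U_{\min}\le\mathbb EF(q)+2r\Delta=F(p)-\gamma^2\,\mathbb Eu^\top Au+2r\Delta .$$

As $2\kappa\gamma+2\gamma^2+2\le3$, this proves (4) with $c=\gamma^2\kappa$.

*Step 4.* Suppose that $n\ge6r\Delta/c$. Taking $L=1$ gives $\operatorname{def}(G)\ge cn/2$. Next put

$$L=\min\Big(\sqrt\Delta,\ \frac{cS}{6r\Delta^{3/2}}\Big).$$

If $L<1$, then $cS^2/(6r\Delta^2)<6r\Delta/c\le n$, and (5) is already proved. If $L\ge1$, then $S_L\ge LS/\sqrt\Delta$ and $3r\Delta L^2\le cLS/(2\sqrt\Delta)$. Thus (4) gives $\operatorname{def}(G)\ge cLS/(2\sqrt\Delta)$, which completes (5).

The last assertion follows from $r\le\Delta$ and $S\ge n\ge\Delta^3/K^3$. $\square$

We next measure the deficit in standard deviations. Write

$$z(G)=\operatorname{def}(G)\big/\sqrt{\operatorname{Var}U^{(n)}}.$$

**Corollary 1.** Consider the degree partition, with all $n_a$ even and $m_a=n_a/2$. There is an absolute constant $c_1>0$ such that $\Delta\le c_1\sqrt n$ implies

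$$z(G)\ge c_1\min\big(n^{1/2}\Delta^{-1/4},\ n^{3/4}\Delta^{-1}\big).$$

In particular, the condition $\Delta^2=o(n)$ of Ref. [1] implies $z(G)/n^{1/4}\to\infty$.

**Proof.** Let $X$ be a uniform admissible labeling, and write $X_e=X_iX_j$ for $e=ij$. In a class of size $N$, a product of an odd number of labels has mean zero. Products of two and four distinct labels have means $-1/(N-1)$ and $3/((N-1)(N-3))$. It follows that $\operatorname{Cov}(X_e,X_f)\le0$ when $e$ and $f$ share exactly one vertex.

For disjoint edges, the covariance vanishes except in two cases.

- Both edges lie in one class of size $N$. Given $e$, there are at most $\binom{N-2}2$ such $f$, and they contribute at most $3/2$ in total.
- Both edges join the same two classes $V_a\ne V_b$. Given $e$, there are at most $(n_a-1)(n_b-1)$ such $f$, and each contributes the reciprocal of this number.

Since $U^{(n)}=\frac12\sum_e(1-X_e)$, we obtain $\operatorname{Var}U^{(n)}\le\frac58|E|\le S\sqrt\Delta$.

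If $S\ge\Delta^3$, then (5) shows that $\operatorname{def}(G)$ is at least a constant times $S\ge\sqrt{nS}$. Otherwise it is at least a constant times

$$\max(n,S^2/\Delta^3)\ge n^{3/4}S^{1/2}\Delta^{-3/4}.$$

In both cases the deficit is positive, so the variance is positive too. Dividing by $S^{1/2}\Delta^{1/4}$ gives the result. $\square$

## 4 Sharpness

Throughout this section we use the degree partition. We first show that the order $S$ cannot be improved for any degree sequence with $\Delta=O(n^{1/3})$.

**Theorem 3.** Let $2\le d_i\le n^{2/5}$ be integers with even sum, and let $G$ be a uniformly random simple graph with these degrees. With probability $1-o(1)$, we have $\operatorname{def}(G)\le CS$ simultaneously for all choices of the counts $m_a$.

**Proof.** Take $\Delta=\max_id_i$, put $M=\sum_id_i$, and pair the $M$ half-edges uniformly at random. McKay [15] proved that, if $\Delta^2=o(M)$, the resulting multigraph is simple with probability

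$$\exp\big(-\lambda-\lambda^2+O(\Delta^4/M)\big),\qquad\lambda=\frac1{2M}\sum_id_i(d_i-1).$$

For large $n$ this is at least $\exp(-C_0n^{4/5})$, with $C_0$ absolute. Conditioned on being simple, the multigraph has the law of $G$.

Say that $i$ has level $k$ if $2^k\le d_i<2^{k+1}$. Let $H_k$ be the number of half-edges at level $k$, and $N_k$ the number of vertices of level at least $k$. Below we consider only nonempty levels. Write $U(x)=\sum_kU_k(x)$, where $U_k$ counts the anomalous edges whose lower endpoint level is $k$. Then $U_k$ depends on only $N_k$ labels.

Fix $x$ and expose the partners of the half-edges at level $k$ one at a time. This determines $U_k(x)$ in at most $H_k$ steps. Switching two pairs changes $U_k(x)$ by at most 2, so the martingale differences are bounded by 2. Azuma's inequality gives

$$\mathbb P\big(|U_k(x)-\mathbb EU_k(x)|>t\big)\le2e^{-t^2/(8H_k)}.$$

Take $t_k^2=8H_k\big(N_k+(C_0+1)n^{4/5}\big)$, and apply a union bound over $k$ and the $2^{N_k}$ relevant labelings. Even after conditioning on simplicity, with probability $1-o(1)$,

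$$|U(x)-\mathbb EU(x)|\le\sum_kt_k\quad\text{for all }x,$$

where the expectation refers to the unconditioned pairing.

This expectation equals $M_-(M-M_-)/(M-1)$, where $M_-$ is the total degree of the negative vertices. For given counts, $M_-$ is the same for all admissible $x$. Hence $\operatorname{def}(G)\le2\sum_kt_k$.

Finally, $H_k\le2^{k+1}N_k$ and $H_k\le2^{(k+1)/2}S$. Therefore

$$\sum_k\sqrt{H_kN_k}\le\sum_i\sum_{k:\,2^k\le d_i}2^{(k+1)/2}\le5S$$

and

$$n^{2/5}\sum_k\sqrt{H_k}\le Cn^{2/5}\Delta^{1/4}\sqrt S\le C\sqrt{nS}\le CS.\qquad\square$$

The next construction shows that the range $\Delta=O(n^{1/3})$ is exact.

**Theorem 4.** Let $h\ge4$ be a power of 2. For every sufficiently large $n$, there is a graph $G$ on $n$ vertices with degrees between 2 and $4hn^{1/3}$ such that, for all choices of the counts,

$$\operatorname{def}(G)\le8S/\sqrt h .$$

Consequently, for every $\omega_n\to\infty$ there are graphs with $\Delta\le\omega_nn^{1/3}$ and $\operatorname{def}(G)=o(S)$.

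**Proof.** *Step 1.* Let $q$ be the power of 2 with $n^{1/6}\le q<2n^{1/6}$. For large $n$ we have $q>h$. By Denniston's theorem [16], the projective plane over $\mathbb F_q$ contains a set $\mathcal K$ of $(h-1)q+h$ points that meets every line in 0 or $h$ points.

Each point of $\mathcal K$ is a one-dimensional subspace of $\mathbb F_q^3$. Call the set of its $q-1$ nonzero vectors a block. List the vectors of all the blocks, one block after another. For $0\le j<q(q-1)$, delete the first $j$ vectors, and let $G_j$ be the Cayley graph on $\mathbb F_q^3$ whose connection set consists of the remaining vectors.

In characteristic 2 this is a simple undirected graph. It is regular of degree $k_j=(q-1)|\mathcal K|-j$. These degrees are distinct, and

$$hq^2/4\le k_j\le hq^2\le4hn^{1/3}.$$

*Step 2.* The nontrivial eigenvalues of $G_j$ are the sums, over the connection set, of the characters $v\mapsto(-1)^{\operatorname{Tr}(a\cdot v)}$ with $a\ne0$. A block contributes $q-1$ if it is orthogonal to $a$, and $-1$ otherwise. So every nontrivial eigenvalue of $G_0$ is at most $qh-|\mathcal K|=q-h$.

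Deleting a whole block raises such an eigenvalue by at most 1, and so does deleting a single vector. We delete fewer than $q$ blocks and fewer than $q$ further vectors. Thus the second largest eigenvalue of $G_j$ is at most $3q$.

Put $N=q^3$. By the Rayleigh bound for the Laplacian, every set of $m$ vertices in $G_j$ has at least $(k_j-3q)m(N-m)/N$ edges leaving it. The average over all such sets is $k_jm(N-m)/(N-1)$. Therefore

$$\operatorname{def}(G_j)\le\frac{m(N-m)}N\Big(3q+\frac{k_j}{N-1}\Big)\le\frac{N(3q+1)}4\le q^4 .$$

*Step 3.* The graphs $G_j$ have $q^4(q-1)=o(n)$ vertices in total. Let $G$ be their disjoint union together with a cycle on the remaining vertices. Each of these parts is exactly one degree class, so the deficits add. Hence

$$\operatorname{def}(G)\le q^6+n\le2q^6,\qquad S\ge q^4(q-1)\frac{q\sqrt h}2\ge\frac{q^6\sqrt h}4 .$$

This proves the first claim. For the second, let $h$ tend to infinity slowly enough. $\square$

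Two simpler examples concern Corollary 1. In a uniform bisection of $K_{k,k}$ with $k\ge3$, let $s$ be the sum of the labels on one side of the bipartition. Then $U=(k^2+s^2)/2$ and $\mathbb Es^2=k^2/(2k-1)$. By the central limit theorem for the hypergeometric law, $s/\sqrt{k/2}$ is asymptotically standard normal. Variance is lower semicontinuous under weak convergence, so

$$\operatorname{def}(K_{k,k})\le\frac{k^2}{4k-2},\qquad\liminf_{k\to\infty}\frac{\operatorname{Var}U}{k^2}\ge\frac18 .\tag{8}$$

Since $U$ is not constant, we also have $\operatorname{Var}U\ge k^2/C$ for all $k\ge3$. In both examples every class is split in half.

**Example 1.** Let $n$ be even and $3\le\Delta\le\sqrt n/2$. Take the disjoint union of $K_{k,k}$ for $3\le k\le\Delta$ and a cycle on the remaining vertices. The deficit is at most $n$ and the variance is at least $\Delta^3/C$. Thus

$$z(G)\le Cn^{1/4}(\sqrt n/\Delta)^{3/2}.$$

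So under $\Delta^2=o(n)$, the ratio $z(G)/n^{1/4}$ can diverge arbitrarily slowly.

**Example 2.** For even $k$, take the disjoint union of $K_{k,k}$ and the cliques $K_4,K_6,\dots,K_k$. Then $\Delta=k\sim2\sqrt n$. Each clique is a degree class and contributes a constant to $U^{(n)}$, so (8) gives $z(G)\le1/\sqrt2+o(1)$. The range $\Delta\le c_1\sqrt n$ in Corollary 1 is therefore optimal up to the constant.

## 5 Discussion

The central limit theorem of Ref. [1] concerns a random permutation of the labels, and our results do not conflict with it. They limit its use for labels selected from the graph. Suppose that Assumption B holds and $\Delta=O(n^{1/3})$. A rule that declares significance at a distance $o(S)$ below the permutation mean finds communities in every large graph, by Theorem 2. A rule that requires a distance above $CS$ finds none in almost every graph with the same degrees, by Theorem 3. The correct order of the critical distance is thus $\sum_i\sqrt{d_i}$. For bounded degrees this is of order $n$, whereas the normal interval has width $O(\sqrt n)$.

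Three questions are left open. The best constant in the deficit bound of Theorem 1 lies between $1/\pi$ and $P_*/2$. We have not determined the least possible deficit for $n^{1/3}\ll\Delta\ll n^{1/2}$, where (5) gives a lower bound. We have also not optimized the dependence on $\gamma$, which matters when one community is very small.

## References

[1] Tian Y R, Feng Q Q. Limiting behavior of anomalous edges in exchangeable random graphs. *JUSTC*, **2025**, 55. DOI: 10.52396/JUSTC-2025-0013.

[2] Guimerà R, Sales-Pardo M, Amaral L A N. Modularity from fluctuations in random graphs and complex networks. *Physical Review E*, **2004**, 70: 025101.

[3] Alon N. On the edge-expansion of graphs. *Combinatorics, Probability and Computing*, **1997**, 6: 145–152.

[4] Räty E, Sudakov B, Tomon I. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv: 2311.02070, **2023**.

[5] Räty E, Tomon I. Bisection width, discrepancy, and eigenvalues of hypergraphs. arXiv: 2409.15140, **2024**.

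[6] Agdur V, Kamčev N, Skerman F. Universal lower bound for community structure of sparse graphs. arXiv: 2307.07271, **2023**.

[7] Monien B, Preis R. Upper bounds on the bisection width of 3- and 4-regular graphs. *Journal of Discrete Algorithms*, **2006**, 4: 475–498.

[8] Lyons R. Factors of IID on trees. *Combinatorics, Probability and Computing*, **2017**, 26: 285–300.

[9] Dembo A, Montanari A, Sen S. Extremal cuts of sparse random graphs. *The Annals of Probability*, **2017**, 45: 1190–1217.

[10] Csóka E, Gerencsér B, Harangi V, et al. Invariant Gaussian processes and independent sets on regular graphs of large girth. *Random Structures & Algorithms*, **2015**, 47: 284–303.

[11] Hoory S. A lower bound on the spectral radius of the universal cover of a graph. *Journal of Combinatorial Theory, Series B*, **2005**, 93: 33–43.

[12] Carlson C, Kolla A, Li R, et al. Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming. *SIAM Journal on Discrete Mathematics*, **2021**, 35: 1557–1568.

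[13] Kahane J P. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel Journal of Mathematics*, **1986**, 55: 109–110.

[14] Plackett R L. A reduction formula for normal multivariate integrals. *Biometrika*, **1954**, 41: 351–360.

[15] McKay B D. Asymptotics for symmetric 0-1 matrices with prescribed row sums. *Ars Combinatoria*, **1985**, 19A: 15–25.

[16] Denniston R H F. Some maximal arcs in finite projective planes. *Journal of Combinatorial Theory*, **1969**, 6: 317–319.
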